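# Convexity and Hardness of Cross-Layer Design in Rayleigh-Faded MIMO Networks: A Threshold in the Number of Antennas

Claude

*Autonomous unpublished manuscript*

*Abstract*—Papandriopoulos, Dey and Evans showed that the logarithm of a single-antenna link capacity is concave in the logarithms of the powers, which makes fair rate and power allocation a convex problem at every SIR. We ask when this survives multiple antennas. Our setting is a network with fixed routes, iid Rayleigh fading, isotropic Gaussian inputs and interference treated as noise.

We prove that the exact ergodic log-determinant capacity of a link has the same concavity whenever each transmitter heard by its receiver, including its own, has more antennas than that receiver. The gains and the number of interferers are arbitrary. For utilities that are concave in the log-rate, the cross-layer problem is then convex, and every KKT point is globally optimal. In contrast, for every fixed pair of $M$ transmit and $N>M$ receive antennas, the proportionally fair problem is NP-hard, even to within a constant per source. For $M=N\ge2$, a convex program comes within $\log(9N^3)$ per source of the proportionally fair optimum. Exact concavity in this last case remains open.

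*Index Terms*—Cross-layer optimization, ergodic capacity, log-concavity, MIMO, network utility maximization, NP-hardness, power control.

## I. INTRODUCTION

In a wireless network, the capacities offered to the transport layer depend on the transmit powers, and interference couples all of them. Choosing source rates and powers together is therefore a nonconvex problem in its natural variables.

Chiang [4] made this problem convex by assuming a high signal-to-interference ratio (SIR). Papandriopoulos, Dey and Evans [16] removed the assumption. They showed that the single-antenna Shannon capacity is *(log, log)-concave*: its logarithm is concave in the logarithms of all the powers. Global optimality follows for every utility that is concave in the log-rate, including proportional fairness and TCP Vegas. Their motivation was fast fading, where resources must be allocated from channel statistics alone.

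With several antennas the capacity is a log-determinant, and this argument breaks down. For fixed channel matrices, the concavity fails even on an isolated link. A receiver can also change which interferers it nulls as the powers vary, which brings a combinatorial choice into the problem.

We show that averaging over iid Rayleigh fading restores the concavity on one side of a threshold in the antenna numbers. Suppose that every link has $M$ transmit and $N$ receive antennas, sends isotropic Gaussian signals and treats interference as noise.

- If $M>N$, the exact ergodic capacity is (log, log)-concave (Theorem 1). The cross-layer problem is convex for the utilities covered by [16] (Theorem 2).
- If $M<N$, the proportionally fair problem is NP-hard to approximate within any constant per source (Theorem 3).
- If $M=N$, a convex program approximates the proportionally fair problem within a constant per source that depends only on $N$ (Theorem 4). We do not settle exact concavity for $N\ge2$.

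Theorem 1 is the main result. It involves no large-array limit and no bound on the capacity, and it allows the antenna numbers to differ between links. Its proof rests on a factorization: the sensitivity of one stream to an interferer is the product of an elementary symmetric polynomial and a scalar integral. The two factors obey the same inequality, and a maximum principle turns this inequality into concavity.

Sections II and III give the model and the design problem, and Section IV reviews earlier work. Section V proves the concavity, and Section VI applies it to network design. Sections VII and VIII treat $M<N$ and $M=N$. Section IX concludes.

## II. SYSTEM MODEL

### A. Network and Transport Layers

There are $L$ links and $S$ sources. Source $s$ sends at rate $x_s$ along a fixed nonempty route $L(s)$, and every link lies on some route. The utility $U_s$ is differentiable, strictly increasing and concave on $(0,\infty)$. As in [16], we call it *(log, x)-concave* if $U_s(e^\xi)$ is concave in $\xi$.

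### B. Physical Layer and Fading

Link $l$ has $M_l$ transmit and $N_l$ receive antennas. Transmitter $j$ divides its power $P_j$ equally among independent Gaussian streams, one per antenna. The fast fading from transmitter $j$ to receiver $l$ is an $N_l\times M_j$ matrix $H_{lj}$. All entries of all these matrices are independent $\mathcal{CN}(0,1)$ variables.

The slow gains $G_{lj}\ge0$ are fixed, absorb the factor $1/M_j$, and satisfy $G_{ll}>0$. With noise power $\sigma^2>0$, the covariance of interference and noise at receiver $l$ is

$$Z_l=\sigma^2I+\sum_{j\ne l}P_jG_{lj}H_{lj}H_{lj}^*.$$

A receiver that knows $H_{ll}$ and $Z_l$ supports the ergodic rate

$$c_l(\mathbf P)=\mathbb E\log\det\left(I+P_lG_{ll}H_{ll}^*Z_l^{-1}H_{ll}\right). \tag{1}$$

We call (1) the link capacity. We do not optimize the shape of the input covariance (see [1] for that question) or decode interference.

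## III. THE CROSS-LAYER DESIGN PROBLEM

We study the canonical problem of [16] with the capacities (1):

$$\max_{\mathbf x,\mathbf P>0}\ \sum_sU_s(x_s)-\omega\sum_lP_l\qquad\text{s.t.}\quad\sum_{s:\,l\in L(s)}x_s\le c_l(\mathbf P)\quad\forall l. \tag{2}$$

Here $\omega\ge0$ is the price of power. The *proportionally fair* problem has $U_s=\log$ for all $s$.

We say that receiver $l$ satisfies the *antenna condition* if

$$M_j>N_l\quad\text{for every } j \text{ with } G_{lj}>0,\text{ including } j=l. \tag{3}$$

Networks of $4\times2$ or $8\times4$ links (transmit $\times$ receive) are examples.

## IV. PRIOR TREATMENT: SINGLE ANTENNAS AND LOCAL METHODS

For single antennas, convexity under fading is well understood. Kandukuri and Boyd [9] expressed Rayleigh outage constraints as a geometric program. Ng, Médard and Ozdaglar [15] proved convexity of outage constraints for fading densities that are log-concave in the log-gains.

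For multiple antennas and fixed channels, many problems are NP-hard, including proportionally fair beamforming [13]; see the survey [8]. Under Rayleigh fading, exact formulas for (1) are known [5]. Rong et al. [18] treated the ergodic sum capacity as a nonconvex function and optimized it by projected gradients. Cavalcante et al. [3] obtained global optimality with exact ergodic rates by a fixed-point method, for the weighted max-min objective with beamformers that do not depend on the powers. We know of no earlier concavity theorem for (1) jointly in all the log-powers when $N_l\ge2$.

The standard tool for averages is Prékopa's theorem [17]: if $h(y,t)$ is jointly log-concave, then $\int h(y,t)\,dt$ is log-concave in $y$. It does not apply to (1) directly. Take an isolated link with

$$c=\log(1+e^y)+\log(1+\varepsilon e^y),\qquad y=\log P.$$

At $e^y=1/\varepsilon$ we have $c\ge\log(1/\varepsilon)$, $0<c'\le3/2$ and $c''\ge1/4$. Hence $(\log c)''>0$ when $\varepsilon<e^{-9}$. The concavity of (1) must therefore come from the fading law.

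## V. MIMO CAPACITY CONVEXITY PROPERTIES

Throughout this section, $q(t)=t/(1+t)$.

### A. Two Families of Symmetric Functions

For a finite list $\mathcal A=(a_i)$ of positive numbers, define $\Pi$, $e_r$ and $I_r$ by

$$\Pi(t)=\prod_i(1+a_it)=\sum_re_rt^r,\qquad I_r=\int_0^\infty\frac{t^{r-1}}{\Pi(t)}\,dt.$$

We name the list as an argument when necessary. Put

$$\theta_i^r=\frac{\partial\log e_r}{\partial\log a_i}\quad(0\le r\le|\mathcal A|),\qquad\eta_i^r=-\frac{\partial\log I_r}{\partial\log a_i}\quad(0<r<|\mathcal A|).$$

If $\hat e_r$ refers to the list without entry $i$, then $\theta_i^r=a_i\hat e_{r-1}/e_r$ and $1-\theta_i^r=\hat e_r/e_r$. The number $\eta_i^r$ is the mean of $q(a_it)$ under the density $t^{r-1}/(I_r\Pi(t))$. These descriptions give

$$\theta_i^r=a_i\frac{e_{r-1}}{e_r}(1-\theta_i^{r-1}),\qquad\eta_i^{r-1}=a_i\frac{I_r}{I_{r-1}}(1-\eta_i^r). \tag{4}$$

Since $e_r$ and $I_r$ are homogeneous of degrees $r$ and $-r$, we also have $\sum_i\theta_i^r=\sum_i\eta_i^r=r$.

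We treat the two families together. Fix an integer $m$ and consider two cases.

- **Case E:** $1\le m\le|\mathcal A|-1$, $\ \xi^r=\theta^r$ and $z=e_{m-1}/e_m$.
- **Case I:** $2\le m\le|\mathcal A|-2$, $\ \xi^r=\eta^r$ and $z=I_m/I_{m-1}$.

In either case, let $z^+$ be the same ratio with $m+1$ in place of $m$, and write

$$\xi_i=\xi_i^m,\qquad\delta_i=\xi_i^m-\xi_i^{m-1},\qquad\delta_i^+=\xi_i^{m+1}-\xi_i^m,\qquad q_i=q(a_iz).$$

Then $0<\xi_i<1$, and

$$\sum_i\xi_i=m,\qquad\sum_i\delta_i=\sum_i\delta_i^+=1,\qquad\delta_i=-\frac{\partial\log z}{\partial\log a_i}. \tag{5}$$

The next lemma is an instance of total positivity [10]. In Case E it is closely related to the monotonicity of ratios of Schur polynomials [12].

**Lemma 1:** In both cases $\delta_i,\delta_i^+>0$, and for all $i,k$,

$$(a_i-a_k)(\delta_i\delta_k^+-\delta_i^+\delta_k)\ge0. \tag{6}$$

*Proof:* We have $\theta_i^r-\theta_i^{r-1}=a_i(\hat e_{r-1}^2-\hat e_r\hat e_{r-2})/(e_re_{r-1})$, which is positive by Newton's inequalities. Also $\eta_i^r>\eta_i^{r-1}$, because weighting a density by $t$ raises the mean of the increasing function $q(a_it)$.

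For $i\ne k$, the quantity $\delta_i\delta_k^+-\delta_i^+\delta_k$ is the determinant with columns $(1,\xi_i^r,\xi_k^r)^T$, $r=m-1,m,m+1$. Let

$$T=\begin{pmatrix}1&a_i+a_k&a_ia_k\\0&a_i&a_ia_k\\0&a_k&a_ia_k\end{pmatrix},\qquad\det T=a_ia_k(a_i-a_k).$$

In Case E, let a tilde refer to the list with entries $i,k$ removed. Column $r$ equals $T(\tilde e_r,\tilde e_{r-1},\tilde e_{r-2})^T/e_r$. The Toeplitz matrix $(\tilde e_{r-n})_{n,r}$ is a product of nonnegative bidiagonal matrices, so all its minors are nonnegative.

In Case I, let a tilde refer to the list with one more copy of each of $a_i,a_k$. Column $r$ equals $T(\tilde I_r,\tilde I_{r+1},\tilde I_{r+2})^T/I_r$. The matrix $(\tilde I_{r+n})_{n,r}$ is a moment matrix of a positive density, so it is positive definite.

In both cases the determinant is a nonnegative multiple of $a_i-a_k$. ■

Applying (4) at $r=m$ and at $r=m+1$ gives two identities in each case. In Case E, with $g_i=q_i(1-\xi_i)$ and $\gamma=z^+/z-1$,

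$$\xi_i=q_i(1+\delta_i),\qquad\gamma g_i=q_i\delta_i+(1-q_i)\delta_i^+. \tag{7}$$

In Case I, with $g_i=\xi_i(1-q_i)$ and $\gamma=1-z/z^+$,

$$\xi_i=q_i+(1-q_i)\delta_i,\qquad\gamma g_i=(1-q_i)\delta_i+q_i\delta_i^+. \tag{8}$$

In both cases it follows that $\gamma>0$ and

$$\xi_i\ge q_i,\qquad q_i(1-\xi_i)\le g_i\le\xi_i-q_i^2. \tag{9}$$

**Lemma 2:** In either case, suppose that $\mathcal A$ contains two disjoint blocks, each with at least $m$ entries. Suppose that the entries of the first block $\mathcal J$ all equal $a=\max_ia_i$, and those of the second all equal $b$. Put $u=q(az)$, $v=q(bz)$ and $\alpha=\sum_{i\in\mathcal J}\delta_i$. Then

$$\alpha(u-v)\ge u-\tfrac12. \tag{10}$$

*Proof:* Fix $j\in\mathcal J$. By Lemma 1, $\delta_j\delta_i^+-\delta_j^+\delta_i\ge0$ for every $i$; when $a_i=a_j$ it is zero by symmetry. Summing over $i$ gives $\delta_j^+\le\delta_j$. We first show that

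$$\delta_j\ge g_j\Big/\sum_ig_i. \tag{11}$$

In Case E, (7) gives $\gamma g_j\le\delta_j$. By (5), (6) and (7),

$$\gamma\sum_ig_i=1+\sum_iq_i(\delta_i-\delta_i^+)=1+\sum_{i<k}(q_i-q_k)(\delta_i\delta_k^+-\delta_i^+\delta_k)\ge1,$$

and (11) follows.

In Case I, put $\lambda_i=\delta_i^+/\delta_i$. We have $\lambda_j\le\lambda_i$, $\lambda_j\le1$ and $q_i\le q_j$. Hence (8) gives

$$\gamma g_i/\delta_i=1-q_i(1-\lambda_i)\ge1-q_j(1-\lambda_j)=\gamma g_j/\delta_j.$$

Multiplying by $\delta_i$ and summing over $i$ proves (11).

Next, (5) and (9) give

$$\sum_{i\in\mathcal J}g_i\ge mu(1-\xi_j),\qquad0<\sum_{i\notin\mathcal J}g_i\le m(1-\xi_j-v^2).$$

The function $w/(w-v^2)$ is decreasing for $w>v^2$, and $\xi_j\ge u$. So (11) yields

$$\frac{\alpha}{1-\alpha}\ge\frac{u(1-\xi_j)}{1-\xi_j-v^2}\ge\frac{u(1-u)}{1-u-v^2}. \tag{12}$$

Finally, $m(u+v)\le\sum_i\xi_i=m$. Thus $u+v\le1$ and $v\le1/2$, and

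$$u(1-u)(1-2v)-(1-u-v^2)(2u-1)=(1-u-v)\big(1-u-v+2v(1-u)\big)\ge0.$$

Together with (12), this gives $\alpha(1-2v)\ge(1-\alpha)(2u-1)$, which is (10). ■

### B. Sensitivities of a Single Stream

Consider one receiver with $N$ antennas and, for now, no thermal noise. It hears its own transmitter $0$ and interferers $1,\dots,K$, where $K\ge1$. Transmitter $j$ has $M_j\ge N+1$ antennas and received power $p_j>0$ per stream. With $W_j=H_jH_j^*$, the capacity is

$$R(\mathbf p)=\mathbb E\log\det\sum_{j=0}^Kp_jW_j-\mathbb E\log\det\sum_{j=1}^Kp_jW_j.$$

Single out one column $h$ of $H_0$. Let $\mathcal A$ list the powers of all the other streams. It has $n_0=M_0-1$ copies of $p_0$, and $n_j=M_j$ copies of $p_j$ for $j\ge1$. Let $h_i$ be the channel vectors of these streams, and put $X=h^*(\sum_ia_ih_ih_i^*)^{-1}h$.

We use the following result of Gao, Smith and Clark [6], in its noiseless form. For iid $\mathcal{CN}(0,I_N)$ vectors $h,h_i$ and $|\mathcal A|\ge N$,

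$$\Pr\{X>t\}=\Phi(t):=\frac{\sum_{r=0}^{N-1}e_r(\mathcal A)\,t^r}{\Pi(t)}. \tag{13}$$

Give the chosen stream its own power $p_*$, and define

$$f=\mathbb E\,q(p_*X)=\int_0^\infty\frac{p_*\Phi(t)}{(1+p_*t)^2}\,dt.$$

By symmetry among the columns of $H_0$ and the Sherman–Morrison formula,

$$\frac{\partial R}{\partial\log p_0}=M_0f\big|_{p_*=p_0}. \tag{14}$$

Let $D_j$ and $D_*$ denote derivatives in $\log p_j$ and $\log p_*$, with $p_*$ treated as an independent variable. Define the sensitivities

$$\beta_j=-D_j\log f\quad(0\le j\le K),\qquad\beta_*=D_*\log f.$$

By (13), $\Phi(t)$ is the probability of fewer than $N$ successes in independent trials with success probabilities $q(a_it)$. One trial affects this event only when the others give exactly $N-1$ successes. Hence

$$-D_j\Phi(t)=\frac{n_jp_j\,e_{N-1}(\mathcal A_j)\,t^N}{(1+p_jt)\Pi(t)}, \tag{15}$$

where $\mathcal A_j$ is $\mathcal A$ with one copy of $p_j$ removed. Differentiation under the integrals here and below is justified because the logarithmic derivatives of the integrands are bounded. We obtain the factorization

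$$\beta_j=\frac{n_jp_jp_*}{f}\;e_{N-1}(\mathcal A_j)\int_0^\infty\frac{t^N\,dt}{(1+p_jt)(1+p_*t)^2\,\Pi(t)}>0. \tag{16}$$

From now on we evaluate $f$ and the sensitivities at $p_*=p_0$. They become functions of $\mathbf p$ that are homogeneous of degree zero. Their derivatives in $\log p_l$ are denoted by $\partial_l$, so $\partial_0=D_0+D_*$ and $\partial_l=D_l$ for $l\ge1$.

**Lemma 3:**

(a) $\partial_l\beta_*\ge0$ for every $l\ge1$.

(b) If $j,k\in\{0,\dots,K\}$ are distinct and $p_j\ge p_k$, then $\partial_l\log(\beta_j/\beta_k)\ge0$ for every $l\ne k$.

*Proof:* (a) By (13) and (15), $-D_l\log\Phi(t)$ is a positive constant times

$$q(p_lt)\cdot\frac{t^{N-1}}{\sum_{r<N}e_r(\mathcal A)t^r},$$

which increases with $t$. Under the density proportional to $\Phi(t)/(1+p_*t)^2$,

$$\partial_l\beta_*=D_lD_*\log f=\operatorname{Cov}\big(D_l\log\Phi(t),\ 1-2q(p_*t)\big).$$

Both arguments decrease with $t$, so the covariance is nonnegative.

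(b) Form $\mathcal A'$ from $\mathcal A$ by removing one copy each of $p_j$ and $p_k$. Form $\mathcal B$ from $\mathcal A$ by adding one copy each of $p_j$ and $p_k$, and two further copies of $p_0$. Then

$$e_{N-1}(\mathcal A_j)=e_{N-1}(\mathcal A')+p_ke_{N-2}(\mathcal A'),$$

and the integral in (16) equals $I_{N+1}(\mathcal B)+p_kI_{N+2}(\mathcal B)$. The same holds with $j$ and $k$ exchanged. Therefore

$$\log\frac{\beta_j}{\beta_k}=\log\frac{n_j}{n_k}+\sum_{z\in\{z_E,\,z_I\}}\left[\frac12\log\frac{p_j}{p_k}+\log\frac{1+p_kz}{1+p_jz}\right], \tag{17}$$

where the sum has two terms, corresponding to

$$z_E=\frac{e_{N-2}(\mathcal A')}{e_{N-1}(\mathcal A')},\qquad z_I=\frac{I_{N+2}(\mathcal B)}{I_{N+1}(\mathcal B)}.$$

We show that each bracket is nondecreasing in $p_l$ for $l\ne k$.

If $N=1$, then $z_E=0$ and the claim for that bracket is clear. Otherwise $z_E$ is the ratio of Case E for the list $\mathcal A'$, with $m=N-1$. For every $N$, $z_I$ is the ratio of Case I for the list $\mathcal B$, with $m=N+2$. Since each transmitter has at least $N+1$ antennas:

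- In $\mathcal A'$, every transmitter has at least $N-1$ entries.
- In $\mathcal B$, transmitters $j$ and $k$ have at least $N+2$ entries each, and the others have at least $N+1$.

Fix one of the two cases. Put $u=q(p_jz)$ and $v=q(p_kz)\le u$. Let $\alpha_l=-\partial_l\log z$. By (5), this is the sum of $\delta_i$ over the entries of transmitter $l$, so it is nonnegative. The derivative $\partial_l$ of the bracket equals

$$\alpha_l(u-v)\quad\text{if }l\ne j,k,\qquad\qquad\tfrac12-u+\alpha_j(u-v)\quad\text{if }l=j.$$

The first expression is nonnegative. The second is nonnegative by Lemma 2 if $p_j$ is a largest power.

Suppose instead that a largest power is $p_i>p_j$, and put $u'=q(p_iz)>u$. It suffices to show that $u\le1/2$. In Case E, (5) and (9) give $(N-1)(u+u')\le N-1$, as required. In Case I, summing the first identity in (8) over all entries $\nu$ of $\mathcal B$ gives

$$(N+2)u+(N+1)u'\le\sum_\nu q_\nu=N+1+\sum_\nu q_\nu\delta_\nu\le N+1+u'.$$

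Hence $(2N+2)u\le N+1$. ■

### C. Concavity of the Capacity

**Lemma 4:** With $p_*=p_0$, the function $\log f$ is concave in $(\log p_0,\dots,\log p_K)$.

*Proof:* Let $Q=(\partial_j\partial_l\log f)$ be the Hessian at some point, and suppose that it is not negative semidefinite. All $\beta_j$ are positive, so there are $\lambda>0$ and a real vector $\mathbf w\ne0$ with

$$Q\mathbf w=\lambda\operatorname{diag}(\beta_0,\dots,\beta_K)\,\mathbf w.$$

Homogeneity gives $Q\mathbf 1=0$, so $\mathbf w$ is not constant.

We have $\partial_i\log f=-\beta_i$ for $i\ge1$, and $\partial_0\log f=\beta_*-\beta_0$. Since $\sum_l\partial_l\beta_*=0$, row $i$ of the eigenvalue equation reads

$$\lambda w_i=-\sum_lw_l\,\partial_l\log\beta_i+\frac{\mathbf 1\{i=0\}}{\beta_0}\sum_{l\ge1}(w_l-w_0)\,\partial_l\beta_*. \tag{18}$$

Let $w_j$ be a largest coordinate and $w_k$ a smallest. Replacing $\mathbf w$ by $-\mathbf w$ exchanges their roles, so we may assume $p_j\ge p_k$. By Lemma 3(a), the last term of (18) is nonpositive for $i=j$ and nonnegative for $i=k$. Subtract row $k$ from row $j$, and use $\sum_l\partial_l\log(\beta_j/\beta_k)=0$. Lemma 3(b) then gives

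$$0<\lambda(w_j-w_k)\le-\sum_{l\ne k}(w_l-w_k)\,\partial_l\log\frac{\beta_j}{\beta_k}\le0,$$

a contradiction. ■

**Theorem 1:** In the model of Section II, suppose that receiver $l$ satisfies the antenna condition (3). Then $\log c_l(\mathbf P)$ is jointly concave in $(\log P_1,\dots,\log P_L)\in\mathbb R^L$.

*Proof:* First take the noiseless capacity $R$. It tends to zero as $p_0\to0$, so (14) gives

$$R(\mathbf p)=M_0\int_0^\infty f(p_0e^{-\tau},p_1,\dots,p_K)\,d\tau.$$

By Lemma 4, the integrand is jointly log-concave in $(\log\mathbf p,\tau)$. Prékopa's theorem shows that $\log R$ is concave in $\log\mathbf p$.

To include noise, add an interferer with $n>N$ antennas and fixed power $\sigma^2/n$ per stream. Its covariance $B_n$ has mean $\sigma^2I$. For fixed $A\succeq0$, the function $\log\det(A+B)$ is concave in $B\succ0$, while $\log\det(A+B)-\log\det B$ is convex. Two applications of Jensen's inequality give

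$$0\le\log\det(A+\sigma^2I)-\mathbb E\log\det(A+B_n)\le-\mathbb E\log\det(B_n/\sigma^2).$$

The right side equals $\sum_{i=0}^{N-1}(\log n-\psi(n-i))$, where $\psi$ is the digamma function. It does not depend on $A$ and tends to zero.

Now omit the transmitters with $G_{lj}=0$, and give the others the received powers $P_jG_{lj}$. Then $\log c_l$ is a pointwise limit of concave functions of $\log\mathbf P$. ■

## VI. GLOBAL OPTIMALITY WITH THE EXISTING TRANSPORT LAYER

With Theorem 1 available, the convexification and multiplier arguments of [16] carry over. For fixed $\mathbf P$, call $(\mathbf x,\boldsymbol\mu)$ a *transport equilibrium* if $\mathbf x$ is feasible, $\boldsymbol\mu\ge0$ vanishes on links that are not saturated, and

$$U_s'(x_s)=\sum_{l\in L(s)}\mu_l\quad\forall s.$$

This is the operating point in the duality model of congestion control [14]. Define

$$d_l=P_l\left(\sum_n\mu_n\frac{\partial c_n}{\partial P_l}-\omega\right).$$

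A Karush–Kuhn–Tucker (KKT) point of (2) is a transport equilibrium with $\mathbf d=0$.

**Theorem 2:** Suppose that every receiver satisfies (3) and every utility is (log, x)-concave. Then (2) is equivalent to a convex program in $(\log\mathbf x,\log\mathbf P)$, and every KKT point of (2) is a global optimum.

*Proof:* Take logarithms of both sides of each constraint. The left side becomes a log-sum-exp, and the right side is concave by Theorem 1. The objective is concave in the new variables.

Now let $(\mathbf x,\boldsymbol\mu)$ be a transport equilibrium for $\mathbf P$, and let $(\mathbf x',\mathbf P')$ be feasible. Concavity of $U_s(e^\xi)$, followed by Jensen's inequality on each saturated link, gives

$$\sum_s\big(U_s(x_s')-U_s(x_s)\big)\le\sum_n\mu_n\sum_{s:\,n\in L(s)}x_s\log\frac{x_s'}{x_s}\le\sum_n\mu_nc_n(\mathbf P)\log\frac{c_n(\mathbf P')}{c_n(\mathbf P)}.$$

Bound each $\log c_n$ by its tangent in $\log\mathbf P$, and use $P_l'-P_l\ge P_l\log(P_l'/P_l)$. The objective at $(\mathbf x',\mathbf P')$ then exceeds that at $(\mathbf x,\mathbf P)$ by at most

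$$\sum_ld_l\log(P_l'/P_l). \tag{19}$$

This vanishes at a KKT point. ■

Under the same assumptions, (19) yields a protocol of the kind introduced in [4]. Restrict the powers to an interval $[P_{\min},P_{\max}]\subset(0,\infty)$, and repeat the following steps.

1. Let the transport layer reach equilibrium at the current powers.
2. Each receiver $n$ sends $\mu_n\,\partial c_n/\partial\log P_l$ to each transmitter $l$ that it hears. The derivative depends only on the antenna numbers, the noise power and the mean powers received at $n$.
3. Each transmitter multiplies $P_l$ by $e^{\epsilon_td_l}$ and clips the result to the interval.

Let $V(\log\mathbf P)$ be the best objective value at powers $\mathbf P$. It is finite and concave on $\mathbb R^L$, so its supergradients are bounded on compact sets. By (19), $\mathbf d$ is a supergradient. The protocol is therefore the projected supergradient method. If $\epsilon_t>0$, $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$, the powers converge to a global optimum within the allowed range [2].

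## VII. HARDNESS WITH MORE RECEIVE THAN TRANSMIT ANTENNAS

When $M<N$, a receiver can null an entire interferer. It then needs only one of a group of interferers to be quiet, and the network must choose which.

This section and the next use three standard facts.

- **(F1)** For a unit vector $v$, we have $\log\det(I+pH^*Z^{-1}H)\ge\log(1+p\|v^*H\|^2/v^*Zv)$.
- **(F2)** We have $1/[Z^{-1}]_{11}=\min_{v_1=1}v^*Zv$, so this quantity is monotone and superadditive in $Z$.
- **(F3)** If $H$ is $N\times n$ with iid $\mathcal{CN}(0,1)$ entries and $n\ge N$, then $1/[(HH^*)^{-1}]_{11}$ is a sum of $n-N+1$ independent unit exponentials in distribution.

Below, $F_0,F_1,\dots$ are independent unit exponentials.

**Theorem 3:** Fix $M<N$ and any constant $C$. Consider networks in which every link has $M$ transmit and $N$ receive antennas, with gains written in binary. It is NP-hard to approximate the optimal value of the proportionally fair problem (2) within an additive error $CS$. This holds even for single-hop routes and $\omega=\sigma^2=1$.

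*Proof:* We reduce from minimum vertex cover [11]. Put $k=\lceil N/M\rceil\ge2$, so that $(k-1)M<N\le kM$. Given a graph with cover number $\tau$, enlarge each edge by $k-2$ new vertices of its own. Each edge now has $k$ vertices, and the cover number is still $\tau$.

Create one link for each vertex and one for each edge, each with its own source, so that $S=L$. Set $G_{ll}=1$, and set $G_{ev}=g:=2^{L^2}$ whenever vertex $v$ lies in edge $e$. All other gains are zero. The optimal value is

$$V^*=\sup_{\mathbf P}\sum_l\big(\log c_l(\mathbf P)-P_l\big).$$

*Lower bound.* Give power $1/g$ to the vertices of a minimum cover, and power $1$ to all other links. Put

$$\kappa=\mathbb E\log\left(1+\frac{F_0}{1+F_1+\dots+F_M}\right)>0.$$

A vertex link has no interference, so $c_v\ge\mathbb E\log(1+P_vF_0)\ge\kappa P_v$. At an edge receiver, some interferer arrives with power $1$. Apply (F1) with a unit vector orthogonal to the $(k-1)M$ channel vectors of the other interferers. This gives $c_e\ge\kappa$. Hence

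$$V^*\ge-\tau\log g+L(\log\kappa-1). \tag{20}$$

*Upper bound.* For any $\mathbf P$, the inequality $\log\det(I+A)\le\operatorname{tr}A$ gives $c_l\le MNP_l\,\mathbb E[Z_l^{-1}]_{11}$. For a vertex link, $[Z_v^{-1}]_{11}=1$. For an edge link, put $t_e=g\min\{1,\min_{v\in e}P_v\}$. Since $kM\ge N$, facts (F2) and (F3) give

$$\mathbb E[Z_e^{-1}]_{11}\le\mathbb E\frac1{1+t_eF_1}\le\frac{\log(1+t_e)}{t_e}+\frac1{1+t_e}\le\frac{2+\log(1+g)}{1+t_e}.$$

The middle step splits the expectation at $F_1=1$.

Let $\zeta_v$ be $-\log P_v/\log g$, clipped to $[0,1]$. Then

$$\log P_v-P_v\le-\zeta_v\log g,\qquad\log P_e-P_e\le0,\qquad\log(1+t_e)\ge\Big(1-\max_{v\in e}\zeta_v\Big)\log g.$$

For $t\in(0,1)$, let $n(t)$ be the size of $\{v:\zeta_v>t\}$ plus the number of edges that this set misses. Adding one vertex for each missed edge produces a cover, so $n(t)\ge\tau$. Therefore

$$\sum_v\zeta_v+\sum_e\Big(1-\max_{v\in e}\zeta_v\Big)=\int_0^1n(t)\,dt\ge\tau.$$

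Combining these estimates gives

$$V^*\le-\tau\log g+L\log\big(MN(2+\log(1+g))\big). \tag{21}$$

By (20) and (21), $V^*=-\tau L^2\log2+O(L\log L)$. For all sufficiently large $L$, an estimate of $V^*$ within $CL$ determines $\tau$. The instance has polynomial size. ■

## VIII. EQUAL NUMBERS OF ANTENNAS

When $M=N$, the block of an interferer in $\mathcal B$ is one entry short of what Lemma 2 requires, and our proof of concavity does not apply. We can still show that the approximation gap of Theorem 3 is absent here.

Let $c_l^{(1)}$ be the capacity (1) with the same gains and one antenna at every terminal. Write $p_0$ for the desired received power and $p_1\ge p_2\ge\cdots$ for the interfering ones. The identity $\log(1+a/b)=\int_0^\infty e^{-bt}(1-e^{-at})\,dt/t$, used as in [7], gives

$$c_l^{(1)}=\int_0^\infty q(p_0t)\,e^{-\sigma^2t}\prod_{j\ge1}\frac1{1+p_jt}\,\frac{dt}t. \tag{22}$$

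Each factor is log-concave in $(\log\mathbf p,\log t)$. By Prékopa's theorem, $c_l^{(1)}$ is (log, log)-concave.

**Theorem 4:** If every link has $N$ transmit and $N$ receive antennas, then

$$\frac{c_l^{(1)}}{9N}\le c_l\le N^2c_l^{(1)}. \tag{23}$$

Let $(\mathbf x,\mathbf P)$ solve the proportionally fair problem with capacities $N^2c_l^{(1)}$, which is convex in logarithmic variables. Then $(\mathbf x/(9N^3),\mathbf P)$ is feasible for (2) and within $S\log(9N^3)$ of its proportionally fair optimum.

*Proof:* The last statement follows at once from (23).

For the upper bound, Hadamard's inequality gives $c_l\le N\,\mathbb E\log(1+p_0h^*Z_l^{-1}h)$, where $h$ is a column of $H_{ll}$. By unitary invariance, $h^*Z_l^{-1}h$ has the law of $\|h\|^2[Z_l^{-1}]_{11}$. By (F2) and (F3), $1/[Z_l^{-1}]_{11}$ stochastically dominates $\sigma^2+\sum_{j\ge1}p_jF_j$. Now $\|h\|^2$ is a sum of $N$ unit exponentials and $\log(1+\cdot)$ is subadditive, so $c_l\le N^2c_l^{(1)}$.

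For the lower bound, we may assume by continuity that $p_1>0$. Put

$$J=\sigma^2+\sum_{j\ge2}p_j,\qquad\varphi(t)=\frac{p_0}{(1+p_0t)(1+p_1t)}.$$

The least eigenvalue of the strongest interferer's matrix $W_1$ is at most $1/[W_1^{-1}]_{11}$, which is a unit exponential by (F3). Apply (F1) with the corresponding eigenvector. By Jensen's inequality, replacing the noise and the remaining interference by their mean, which is at most $NJ$, can only lower the bound. Thus

$$c_l\ge\frac1N\,\mathbb E\log\left(1+\frac{p_0F_0}{p_1F_1+J}\right)=\frac1N\int_0^\infty\varphi(t)e^{-Jt}dt\ge\frac1{eN}\int_0^{1/J}\varphi(t)\,dt. \tag{24}$$

Put $\rho=\min\{p_1,J\}$. Since $p_j\le\rho$ for $j\ge2$,

$$e^{-\sigma^2t}\prod_{j\ge2}(1+p_jt)^{-1}\le(1+\rho t)^{-J/\rho}.$$

For $t\ge1/J$ we also have $\varphi(t)\le2\varphi(1/J)/(1+\rho t)$. So the part of (22) beyond $1/J$ is at most $2\varphi(1/J)/J$. As $\varphi$ is decreasing, it follows that $c_l^{(1)}\le3\int_0^{1/J}\varphi(t)\,dt$. Combining this with (24) and $3e<9$ proves (23). ■

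## IX. CONCLUSION

Under iid Rayleigh fading, with isotropic Gaussian inputs and interference treated as noise, the convexity found in [16] extends to the exact ergodic MIMO capacity whenever transmitters have more antennas than the receivers that hear them. The averaging is essential, since the property fails for fixed channel matrices. When receivers have more antennas than transmitters, proportionally fair design is NP-hard even to approximate.

For equal antenna numbers $N\ge2$, we have proved only a constant-factor comparison with a (log, log)-concave function. We conjecture that the capacity itself is (log, log)-concave in that case.
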